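# Composing Ultimately Pseudo-Periodic Functions without Unrolling: Least Period and Transient in Polynomial Time for Any Fixed Number of Operands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Calculus software stores curves as piecewise affine, ultimately pseudo-periodic (UPP) functions. Zippo, Nikolaus and Stea proved that the composition of two such functions is UPP when the inner one is finite, non-negative and non-decreasing, and gave formulas for a period and a transient of the result. That period can be exponentially larger than necessary, and the available minimization method applies only after the oversized result has been built.

We show that the least period and the exact transient of the composition can be computed directly from the operands, in deterministic time polynomial in their binary size. A minimal representation can then be written out at a cost per element that is polynomial in the bit length of the input numbers. The inner function must be finite and non-negative, but need not be monotone. The same holds for every fixed expression built from such compositions, from pseudo-inverses of non-decreasing functions, and from sums, differences, minima and maxima of finite functions.

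We also prove lower bounds. Testing a period is coNP-hard if the number of composed functions is unbounded, or if one min-plus convolution of possibly non-monotone functions is allowed in a fixed expression. For a chain of $k$ functions, the exponent of the number of segments in our running time is linear in $k$. This is optimal up to a constant factor under the Exponential Time Hypothesis.

## 1 Introduction

Network Calculus (NC) derives worst-case delay and backlog bounds by applying algebraic operations to curves that describe traffic and service [1, 2]. Except in small examples, these operations are carried out by software. The standard data model is due to Bouillard and Thierry [3] (see also [4]). A curve is piecewise affine and ultimately pseudo-periodic (UPP), so that it is determined by a transient of length $T$ and one period of length $d$ and height $c$.

Zippo, Nikolaus and Stea [5] added pseudo-inverses and composition to this model. These operators are needed, for instance, for the service curves of round-robin schedulers [6]. Their composition theorem [5, Section 5.1] states that, if $f$ and $g$ are UPP and $g$ is finite, non-negative and non-decreasing, then $h=f\circ g$ is UPP with

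$$d_h=\operatorname{num}(d_f)\operatorname{den}(c_g)\,d_g,\qquad c_h=\operatorname{den}(d_f)\operatorname{num}(c_g)\,c_f, \tag{1}$$

where num and den denote numerator and denominator. Their algorithm unrolls the operands far enough to cover this period, and scans them in linear time.

The unrolled operands can be exponentially longer than both the input and the smallest representation of $h$. The current remedy is to minimize the result afterwards [7], as the Nancy library does [8]. This helps subsequent operations, but the unrolling has already been paid for. Restricting curves to a finite horizon [9, 10] avoids the unrolling, but does not yield the whole curve. In [5, Section 4.1], the authors doubt that minimization can be done a priori at all.

In this paper, we show that it can. We replace (1) by the *least* period of $h$, and compute it, together with the exact transient, in polynomial time (Theorem 14). If $f$ and $g$ have $n_f$ and $n_g$ elements and their numbers have at most $B$ bits, the cost is $(n_fn_g)^2\operatorname{poly}(B)$. A minimal representation then costs $\operatorname{poly}(B)$ per element. We require $g$ to be finite and non-negative, but not monotone. The theorem covers any fixed expression in composition, pseudo-inverses and pointwise operations, under the assumptions of Definition 4. No intermediate result is unrolled. We are not aware of an earlier polynomial bound, even for a single composition.

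We then show that the restrictions on the expression are needed. For chains of unbounded length, testing a period is coNP-hard, even for continuous, strictly increasing operands of at most six segments each. For chains of $k$ operands with $n$ elements each, our bound $n^{2k}\operatorname{poly}(B)$ cannot be lowered to $n^{o(k)}\operatorname{poly}(B)$ under the Exponential Time Hypothesis (Theorem 15). Allowing one convolution of non-monotone curves also makes the test coNP-hard (Proposition 16).

Our tools are integer programming and lattice-point counting in fixed dimension [11, 12]. The former has long been used to avoid hyperperiods in real-time scheduling [13]. The closest work on least periods concerns Ehrhart quasi-polynomials of polytopes of fixed dimension. Woods [14] showed how to test a period in polynomial time, and how to find the least one with a factoring oracle. A recent preprint [15] removes the oracle by means of lattice-point counts. We also use counting to avoid factoring, through a short divisibility argument (Lemma 13) that does not rely on [14, 15].

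The paper proceeds as follows. Section 2 recalls the NC operators, and Section 3 fixes the computational model. Section 4 develops a compact description of compositions. Section 5 proves the main theorem, and Section 6 the lower bounds. Section 7 works through an example and an application, and Section 8 concludes. Two routine derivations are placed in the appendices.

## 2 Network Calculus Basics

In NC, an arrival curve $\alpha$ limits the traffic that a flow may send in any time interval, and a service curve $\beta$ bounds from below the service that it receives. The delay and backlog of the flow are at most

$$\operatorname{hDev}(\alpha,\beta)=\sup_{t\ge0}\,\inf\{d\ge0\mid \alpha(t)\le\beta(t+d)\},\qquad \operatorname{vDev}(\alpha,\beta)=\sup_{t\ge0}\,(\alpha(t)-\beta(t)),$$

respectively [2, 4]. The curves themselves result from operations on simpler ones. Besides pointwise operations and the composition $(f\circ g)(t)=f(g(t))$, we consider the lower and upper pseudo-inverses of a non-decreasing $f$,

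$$f^{-1}_{\downarrow}(y)=\inf\{t\ge0\mid f(t)\ge y\},\qquad f^{-1}_{\uparrow}(y)=\inf\{t\ge0\mid f(t)>y\},$$

where $y\ge0$ and $\inf\emptyset=+\infty$. In Section 6 we also use the min-plus convolution $(f\otimes g)(t)=\inf_{0\le s\le t}(f(t-s)+g(s))$.

## 3 Mathematical Background and Notation

This section defines the quantities that we want to compute and states the tools that we use. All intervals are intervals of rationals, and $\mathbb Q_+=[0,+\infty[$.

**Definition 1 (Curve [3]).** A *curve* is a function $f:\mathbb Q_+\to\mathbb Q\cup\{\pm\infty\}$ with the following two properties.

- There are rationals $0=a_0<a_1<\cdots$, tending to $+\infty$, such that $f$ is affine or an infinite constant on each $]a_i,a_{i+1}[$.
- There are rationals $T\ge0$, $d>0$ and $c$ such that $f(t+d)=f(t)+c$ for all $t\ge T$.

We then say that the triple $(T,d,c)$, the pair $(d,c)$, the *start* $T$ and the *length* $d$ are *valid* for $f$. A curve is *finite* if it takes no infinite value. It is *ultimately affine* (UA) if it is affine or an infinite constant on some half-line.

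**Definition 2 (Representation).** A *representation* of $f$ is a tuple $(S,T,d,c)$, where $(T,d,c)$ is valid and $S$ is an alternating sequence of points and open segments describing $f$ on $[0,T+d[$. Points and segments are called *elements*. A representation is *minimal* if no representation of $f$ has fewer elements.

We call $t>0$ a *corner* of $f$ if there is no neighbourhood of $t$ on which $f$ is affine or an infinite constant. A bounded interval contains finitely many corners, and $f$ is UA if and only if it has finitely many corners in total.

**Lemma 3.** *Let $(T,L,C)$ be valid for $h$. Put $\rho=C/L$ and $\tilde h(t)=h(t)-\rho t$.*

*(a) If $(d,c)$ is valid, then so is $(T,d,c)$. Hence all valid pairs have the same valid starts.*

*(b) A length $d$ is valid if and only if $\tilde h(t+d)=\tilde h(t)$ for all $t\ge T$.*

*(c) If $h$ is UA, every length is valid. Otherwise, the valid lengths are the positive integer multiples of a least one, $d^\star$.*

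*Proof.* (a) For $t\ge T$ and a large enough integer $j$,

$$h(t+d)+jC=h(t+jL+d)=h(t+jL)+c=h(t)+c+jC.$$

(b) The condition says that $(T,d,\rho d)$ is valid, so it is sufficient. Conversely, let $(d,c)$ be valid, so that $(T,d,c)$ is valid by (a). If $h$ is finite at some $t\ge T$, choose positive integers with $jd=j'L$. Then $jc=j'C$, that is, $c=\rho d$. If $h$ is infinite throughout $[T,+\infty[$, the height plays no role and can be replaced by $\rho d$.

(c) The first claim is clear. If $h$ is not UA, it has a corner $a>T$, and $a+d$ is a corner for each valid $d$. Hence a least valid length exists. By (b), sums and positive differences of valid lengths are valid, and division with remainder gives the claim. ∎

We set $d^\star=0$ if $h$ is UA, and let $T^\star$ be the infimum of the valid starts. For $\delta>0$, define

$$E_\delta=\{t\ge0\mid \tilde h(t+\delta)\ne\tilde h(t)\}. \tag{2}$$

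By Lemma 3, $T^\star=\sup E_L$, with $\sup\emptyset=0$. Moreover, $T^\star$ is itself a valid start if and only if $T^\star\notin E_L$.

These values determine a minimal representation. A sequence describing $h$ on $[0,T+d[$ needs a point at $0$ and at each corner in $]0,T+d[$, and it needs no other point. Let $\theta=T^\star+d^\star$. There are two cases.

- **(M1)** $h$ is not UA and $T^\star$ is valid. Then $\theta$ is the least possible value of $T+d$, and $(T^\star,d^\star)$ yields a minimal representation.
- **(M2)** Otherwise, $T+d>\theta$ for every valid triple, so every representation contains all the corners in $]0,\theta]$. Let $\theta'$ be the first corner after $\theta$, or $\theta+1$ if there is none. Any valid choice with $T+d=\theta'$ is then minimal. We take $d=d^\star$ if $h$ is not UA, $d=(\theta'-\theta)/2$ if it is, and $T=\theta'-d$.

**Definition 4 (Expression).** An *expression* is a finite tree whose leaves are operands $f_1,\dots,f_k$ and whose inner nodes are compositions, pseudo-inverses, sums, differences, minima or maxima. The same curve may be supplied at several leaves. The operands are *admissible* if

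- the inner argument of every composition is finite and non-negative;
- the argument of every pseudo-inverse is non-decreasing;
- the arguments of every sum, difference, minimum and maximum are finite.

Each $f_i$ is given by a representation with $n_i$ elements, not necessarily minimal. Every rational in the input has at most $B$ bits, which implies $\log n_i=O(B)$. We define the *weight* $W$ of an expression recursively. The leaf $f_i$ has weight $n_i$, a binary operator multiplies the weights of its arguments, and a pseudo-inverse squares the weight of its argument. For a fixed expression, $W$ is polynomial in the input size and $\log W=O(B)$. For a chain $f_k\circ\cdots\circ f_1$, we have $W=n_1\cdots n_k$.

Constants, and the polynomials written $\operatorname{poly}(B)$, may depend on the expression but not on the operands. We rely on two classical results.

**Theorem 5 (Lenstra [11], Barvinok [12]).** *Fix $r$, and let a polyhedron $Q\subseteq\mathbb R^r$ be given by rational linear inequalities. In time polynomial in the binary size of the input, one can:*

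*(a) find a point of $Q\cap\mathbb Z^r$ maximizing a given rational linear function, or report that the problem is infeasible or unbounded;*

*(b) compute $|Q\cap\mathbb Z^r|$, provided that $Q$ is bounded.*

A *system* $P(t,z)$ is a conjunction of weak or strict rational linear inequalities in one rational variable $t$ and a vector $z$ of integer variables. It always includes $t\ge0$ or $t>0$. A system is *small* if it has a constant number of variables and inequalities, and its coefficients have $\operatorname{poly}(B)$ bits. We use Theorem 5 in the following form, derived in Appendix A.

**Lemma 6.** *Let $P$ be a small system, and let $\psi(t,z)$ be affine with coefficients of $\operatorname{poly}(B)$ bits. In time $\operatorname{poly}(B)$ one can:*

*(a) find a solution of $P$, or report that there is none;*

*(b) compute the supremum or infimum of $\psi$ over the solutions, and find a solution attaining it if one exists;*

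*(c) count the solutions, provided that they are finitely many.*

## 4 Composition of UPP Functions

Section 4.1 determines how much can be said about $f\circ g$ from the parameters of the operands alone. Section 4.2 introduces a description of curves that does not list their segments. Section 4.3 computes this description for the result of an expression.

### 4.1 Properties of the composition

We first remove the monotonicity assumption and cancel a common factor in (1). This step is elementary. Periods of the same least-common-multiple form occur for the periodic operators of weighted timed event graphs [16].

**Proposition 7.** *Let $(T_f,d_f,c_f)$ and $(T_g,d_g,c_g)$ be valid for curves $f$ and $g$, with $g$ finite and non-negative. Write $c_g/d_f=p/q$ in lowest terms, with $q\ge1$. Then $h=f\circ g$ is a curve, and*

$$d_h=q\,d_g,\qquad c_h=p\,c_f \tag{3}$$

*form a valid pair. For all positive $d_f,c_f,d_g,c_g$, there are non-decreasing operands with these parameters for which $q\,d_g$ is the least valid length.*

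*Proof.* Each segment of $g$ has bounded range, which meets finitely many pieces of $f$. Hence $h$ is piecewise affine with rational breakpoints.

Since $g$ is finite and non-negative, $c_g\ge0$. If $c_g=0$, then $p=0$, $q=1$, and $h(t+d_g)=h(t)$ for $t\ge T_g$. If $c_g>0$, let $j=\lceil T_f/c_g\rceil$. For $t\ge T_g+jd_g$ we have $g(t)\ge jc_g\ge T_f$, and therefore

$$h(t+qd_g)=f(g(t)+qc_g)=f(g(t)+pd_f)=h(t)+pc_f.$$

For the last claim, take $f(x)=c_f\lfloor x/d_f\rfloor$ and $g(t)=c_g\lfloor t/d_g\rfloor$. Then $h$ has infinitely many jumps, all at multiples of $d_g$. Thus a valid length has the form $jd_g$ with $j$ an integer. Its height $jpc_f/q$ is a difference of two values of $h$, hence a multiple of $c_f$. It follows that $q$ divides $j$. ∎

So no formula in $d_f,c_f,d_g,c_g$ improves on (3). With $p=q+1$, the same staircases give $q$ jumps per least period, so a minimal representation can have exponential size. On other operands, however, (3) is far from the truth.

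**Example 8.** Let $H\ge2$ be an integer and $f(x)=\lfloor x\rfloor+\lfloor x+\frac23\rfloor$. Let $g$ interpolate linearly the points $(0,0)$, $(\frac16,\frac1{12})$, $(\frac13,\frac13)$, $(H,H)$, with $g(t+H)=g(t)+H$. The least lengths of $f$ and $g$ are $1$ and $H$, and both (1) and (3) give $d_h=H$.

Now $g$ maps $[0,\frac13[$ onto itself, and $f$ is constant there, so $f\circ g=f$. The input has $O(\log H)$ bits and the minimal output has four elements. Any representation with length $H$ has at least $4H$ elements.

### 4.2 Cell descriptions

To take the shape of the operands into account, we treat the index of the current period of each operand as an integer unknown.

**Definition 9 (Cell description).** A *cell* is a pair $(P,\varphi)$, where $P(t,z)$ is a system and $\varphi(t,z)$ is a rational affine function or an infinite constant. A *cell description* of a function $h$ is a finite list of cells with the following property. For every $t\in\mathbb Q_+$, exactly one choice of a cell and an integer vector $z$ satisfies $P(t,z)$, and for this choice $h(t)=\varphi(t,z)$.

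The description is *small* if its systems are small and the coefficients of its values have $\operatorname{poly}(B)$ bits.

We will add comparisons between cell values to systems. A comparison involving an infinite constant is identically true or false. In the first case we omit it, and in the second we discard the system. A condition with $\ne$ stands for two disjoint systems, one with $<$ and one with $>$.

Every inequality that involves $t$ is a lower or an upper bound on $t$. Let $P^+$ be obtained from $P$ by making the lower bounds weak and the upper bounds strict. Let $P^-$ be obtained by making the lower bounds strict and the upper bounds weak. Then $P^\pm(t,z)$ holds if and only if $P(t\pm\varepsilon,z)$ holds for all sufficiently small $\varepsilon>0$.

**Lemma 10.** *A function $h$ with a cell description is piecewise affine with rational breakpoints. For each $t\ge0$, exactly one choice of a cell $(P,\varphi)$ and a vector $z$ satisfies $P^+(t,z)$, and $h=\varphi(\cdot,z)$ immediately to the right of $t$. For $t>0$, the same holds with $P^-$ on the left.*

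*Proof.* The non-empty sets $\{t\mid P(t,z)\}$, over all cells and integer vectors, are intervals that partition $\mathbb Q_+$. Their finite endpoints are values of finitely many rational affine functions at integer vectors. Hence they all lie in $\frac1D\mathbb Z$ for some positive integer $D$. Each interval $]\frac jD,\frac{j+1}D[$ with $j\ge0$ therefore lies in exactly one of these sets, and all the claims follow. ∎

### 4.3 By-cell algorithm for expressions

**Proposition 11.** *For a fixed expression with admissible operands, the result $h$ is a curve. In time $W\operatorname{poly}(B)$ one can compute a small cell description of $h$ with $O(W)$ cells, and a valid pair $(L,C)$ of $\operatorname{poly}(B)$ bits.*

*Proof.* We use induction on the expression.

*Operands.* Let $(S,T,d,c)$ be the given representation. Consider an element of $S$ with domain $I$, on which the operand is given by $\lambda(t)$. We create two cells:

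$$\big(t\in I,\ 0\le t<T;\ \ \lambda(t)\big),\qquad \big(t\ge0,\ z\ge0,\ t-zd\in I,\ t-zd\ge T;\ \ \lambda(t-zd)+zc\big).$$

The domains of the elements partition $[0,T+d[$. For each $t\ge T$, exactly one integer $z\ge0$ satisfies $t-zd\in[T,T+d[$. So these cells form a description, and the pair $(d,c)$ is valid.

*Composition $f\circ g$.* Since $g$ is finite, its cells with an infinite value have no solution, and we discard them. For each remaining cell $(P,\varphi)$ of $g$ and each cell $(Q,\psi)$ of $f$, we create the cell

$$\big(P(t,z)\wedge Q(\varphi(t,z),z');\ \ \psi(\varphi(t,z),z')\big).$$

The value $t$ determines the cell of $g$ and $z$. The value $g(t)\in\mathbb Q_+$ then determines the cell of $f$ and $z'$. So this is a description. Proposition 7 gives a valid pair.

*Pointwise operations.* We again discard cells with an infinite value. For each pair of cells of the two arguments, we use the system $P(t,z)\wedge Q(t,z')$. For a sum or a difference, its value is $\varphi\pm\psi$. For a minimum or a maximum, we split it according to $\varphi\le\psi$ or $\varphi>\psi$.

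A valid pair is obtained as in [3]. Let $L$ be the least common multiple of the two lengths, and let $C_1,C_2$ be the heights of the arguments over $L$. We take $C_1\pm C_2$, $\min\{C_1,C_2\}$ or $\max\{C_1,C_2\}$, as appropriate. For a minimum or maximum with $C_1\ne C_2$, this is correct because the difference of the arguments tends to $+\infty$ or $-\infty$, so the result ultimately equals one of them.

*Pseudo-inverses.* Appendix B turns a small description with $M$ cells into one with $O(M^2)$ cells, and computes a valid pair, in time $M^2\operatorname{poly}(B)$.

The expression has a constant number of nodes. Hence all descriptions stay small, and the bounds follow from the definition of $W$. ∎

## 5 Minimal Representation of the Result

Throughout this section, $h$ is given by the description and the pair $(L,C)$ of Proposition 11. As before, $\rho=C/L$ and $\tilde h(t)=h(t)-\rho t$. Section 5.1 expresses the corners of $h$ and the sets (2) through small systems. Section 5.2 shows how to reach $d^\star$, and Section 5.3 assembles the algorithm.

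### 5.1 Corners and failures of periodicity

We assign slope $0$ to infinite segments, and define

$$K_1=\{t>0\mid h(t)\ne h(t^+)\},$$

$$K_2=\{t>0\mid h(t^-)\ne h(t^+)\text{, or the left and right slopes of }h\text{ at }t\text{ differ}\}.$$

The set of corners is $K_1\cup K_2$. We say that a list of systems *enumerates* a set $K$ if taking the $t$-coordinate is a bijection from the disjoint union of their solution sets onto $K$.

**Lemma 12.** *Each of $K_1$, $K_2$ and $E_\delta$, for $\delta$ of $\operatorname{poly}(B)$ bits, is enumerated by $O(W^2)$ small systems. These can be built in time $W^2\operatorname{poly}(B)$.*

*Proof.* Let $(P,\varphi)$ and $(Q,\psi)$ range over all ordered pairs of cells. For $K_1$, take

$$t>0\ \wedge\ P(t,z)\ \wedge\ Q^+(t,z')\ \wedge\ \varphi(t,z)\ne\psi(t,z').$$

For $K_2$, take $P^-(t,z)\wedge Q^+(t,z')$, and add the condition $\varphi(t,z)\ne\psi(t,z')$ if $\varphi$ and $\psi$ have the same slope in $t$. For $E_\delta$, take

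$$P(t,z)\ \wedge\ Q(t+\delta,z')\ \wedge\ \psi(t+\delta,z')\ne\varphi(t,z)+\rho\delta.$$

By Definition 9 and Lemma 10, in each case $t$ determines the two cells and the two vectors uniquely. The system for these cells is then satisfied exactly when $t$ belongs to the set in question. ∎

### 5.2 Finding the least length

Lemmas 6 and 12 allow us to test any single candidate length. By Lemma 3, if $h$ is not UA then $d^\star=L/m$ for some positive integer $m$. Counting corners will give a multiple $N$ of $m$, but $N$ may be exponentially large, and we cannot afford to factor it. The next lemma shows that every failed test supplies a smaller multiple of $m$.

**Lemma 13.** *Let $h$ be not UA, let $T$ be a valid start, and let $m=L/d^\star$. Let $N$ be a positive multiple of $m$, and put $\delta=L/N$.*

*(a) If $E_\delta\cap[T,+\infty[$ is empty, then $N=m$.*

*(b) Otherwise, let $t_0$ be any point of this set, and let*

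$$X=\big|\{j\in\{0,\dots,N-1\}\mid \tilde h(t_0+j\delta)=\tilde h(t_0)\}\big|. \tag{4}$$

*Then $\gcd(N,X)$ is a multiple of $m$, and $\gcd(N,X)\le N/2$.*

*Proof.* (a) The length $L/N$ is valid, so $L/N\ge d^\star=L/m$. Hence $N\le m$, and $N=m$.

(b) Put $y_j=\tilde h(t_0+j\delta)$ for $j\ge0$. We have $(N/m)\delta=d^\star$ and $t_0\ge T$, so Lemma 3 gives $y_{j+N/m}=y_j$. Thus $y_0,\dots,y_{N-1}$ consists of $m$ copies of one block, and $m$ divides $X$.

Since $L$ is valid and $\delta$ is not, $N\ge2$. The index $0$ is counted in (4) and the index $1$ is not, so $0<X<N$. Therefore $\gcd(N,X)$ is a proper divisor of $N$ and a multiple of $m$. ∎

### 5.3 By-curve algorithm

Algorithm 1 combines the above results.

**Algorithm 1.** Minimal representation of the result of a fixed expression.

*Input:* representations of admissible operands. *Return:* $T^\star$, $d^\star$ and a minimal representation of the result $h$.

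1. Compute a cell description and a valid pair $(L,C)$ by Proposition 11. Set $\rho\gets C/L$.
2. Set $T^\star\gets\sup E_L$, and record whether $T^\star\in E_L$. Set $T_0\gets T^\star+1$.
3. With $J=[T_0,T_0+L[$, set $N\gets|K_1\cap J|+|K_2\cap J|$.
4. If $N=0$, declare $h$ to be UA, set $d^\star\gets0$ and go to step 7.
5. While $E_{L/N}$ contains a point $t_0\ge T_0$, compute $X$ by (4) and set $N\gets\gcd(N,X)$.
6. Set $d^\star\gets L/N$.
7. Choose $T$ and $d$ by (M1) or (M2).
8. List the corners in $]0,T+d[$ in increasing order, form the corresponding sequence $S$, and return $(S,T,d,\rho d)$.

**Theorem 14.** *Fix an expression as in Definition 4. Let $h$ be its result on admissible operands, and let $n^\star$ be the number of elements of a minimal representation of $h$.*

*(a) In deterministic time $W^2\operatorname{poly}(B)$, Algorithm 1 computes the infimum $T^\star$ of the valid starts, decides whether $T^\star$ is valid, and decides whether $h$ is UA. If $h$ is not UA, it also computes the least valid length $d^\star$, with height $\rho d^\star$.*

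*(b) In deterministic time $(W^2+n^\star)\operatorname{poly}(B)$, it returns a minimal representation of $h$.*

*In particular, for each fixed $k$, these bounds hold with $W=n_1\cdots n_k$ for $h=f_k\circ\cdots\circ f_1$, whenever $f_1,\dots,f_{k-1}$ are finite and non-negative.*

*Proof.* (a) Step 2 is correct by the discussion after (2). Since $T_0>T^\star$, some valid start is strictly smaller than $T_0$. So, for every valid length $d$ and every $t\ge T_0$, the identity $h(\cdot+d)=h(\cdot)+\rho d$ holds on a neighbourhood of $t$. Consequently,

$$t\in K_i\iff t+d\in K_i\qquad(t\ge T_0,\ i=1,2). \tag{5}$$

Taking $d=L$ shows that step 3 finds $N=0$ exactly when $h$ has finitely many corners, that is, when $h$ is UA.

Suppose that $h$ is not UA, and let $m=L/d^\star$. The interval $J$ consists of $m$ consecutive intervals of length $d^\star$. By (5) with $d=d^\star$, the initial value $N_0$ of $N$ is a multiple of $m$. By Lemma 13, every iteration of step 5 preserves this property and at least halves $N$. The loop therefore stops after at most $\log_2N_0$ iterations, with $N=m$.

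We now bound the cost. By Lemma 12, step 2, step 3 and each search for $t_0$ take $O(W^2)$ applications of Lemma 6. The counts in step 3 are finite, since $J$ is bounded. The number $N_0$ is a sum of $O(W^2)$ integers of $\operatorname{poly}(B)$ bits, so $\log_2N_0\le\operatorname{poly}(B)$.

We evaluate $\tilde h(t_0)$ by adding the equation $t=t_0$ to each cell. Then $X$ is the total number of solutions, over all cells $(P,\varphi)$, of

$$P(t,z)\ \wedge\ t=t_0+jL/N\ \wedge\ 0\le j<N\ \wedge\ \varphi(t,z)-\rho t=\tilde h(t_0),$$

where $j$ is one more integer variable. Only $N$, which decreases, is carried from one iteration to the next. Hence the systems of all iterations are small with the same bounds. The total time is $W^2\operatorname{poly}(B)$.

(b) The choice in step 7 is minimal by Section 3. Finding the first corner after $\theta$ takes $O(W^2)$ applications of Lemma 6. The value $h(0)$ and the first segment take $O(W)$ applications, by Lemma 10.

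For step 8, restrict the systems that enumerate $K_1$ and $K_2$ to $t<T+d$. Keep in a priority queue, for each system, its unreported solution with the least $t$. After extracting the overall minimum, one application of Lemma 6 finds the next solution of the same system. Each corner is extracted at most twice.

Every extracted solution includes the cell $(Q,\psi)$ and the vector $z'$ that describe $h$ to the right of the corner. This gives the next segment. The value at the corner is $\varphi(t,z)$, read from the solution for $K_1$, if $t\in K_1$. Otherwise it is $h(t^+)$.

Finally, each corner is the value at an integer vector of one of the lower bounds in its system. So its denominator has $\operatorname{poly}(B)$ bits. As it is smaller than $T+d$, the same holds for its numerator. Bit lengths therefore do not grow during the enumeration. A queue operation takes $O(\log W)=O(B)$ comparisons, so each element costs $\operatorname{poly}(B)$. ∎

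## 6 Lower Bounds

Theorem 14 assumes that the expression is fixed and contains no convolution. We examine these two assumptions in turn. In both cases we consider the question whether $1$ is a valid length of $h$. Its answer can be read off $d^\star$, by Lemma 3(c).

### 6.1 Long chains of compositions

In Subset Sum, we are given non-negative integers $a_0,\dots,a_{m-1}$ and a target $A\ge1$, and ask whether some subset of the items has sum $A$. This problem is NP-complete [17].

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$. It implies that, for some $\gamma_0>0$, Subset Sum with $m$ items of $O(m)$ bits cannot be solved in time $2^{\gamma_0m}\operatorname{poly}(m)$. This known consequence follows from the sparsification lemma [18] and the standard reduction [19, Section 34.5.5], whose number of items and bit length are linear in the number of variables and clauses.

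Call an operand *regular* if it is a continuous, strictly increasing bijection of $\mathbb Q_+$, represented with $T=0$ and with $d=c$ a power of two. The following proof uses a commutator to detect a coincidence, a device familiar from Barrington's theorem [20].

**Theorem 15.** *Consider chains $h=f_k\circ\cdots\circ f_1$ of regular operands with at most $n$ elements each.*

*(a) If $k$ is part of the input, deciding whether $1$ is a valid length of $h$ is coNP-hard, even for $n=12$.*

*(b) Unless $\mathrm P=\mathrm{NP}$, no algorithm computes a minimal representation of all such chains in time polynomial in the input size and $n^\star$.*

*(c) Under ETH, there is a constant $\gamma>0$ such that, for every fixed $k\ge8$, the question in (a) cannot be decided in time $n^{\gamma k}\operatorname{poly}(B)$.*

*Proof.* Take an instance of Subset Sum, and let $\Sigma=\sum_ja_j$. We may assume $A\le\Sigma$. Choose positive integers $\ell,s$ with $\ell s\ge m$, and add zero items so that there are $\ell s$ of them. For an integer $x\ge0$ with binary digits $x_0,x_1,\dots$, put

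$$\sigma_i(x)=\sum_{j=is}^{(i+1)s-1}a_jx_j\quad(0\le i<\ell),\qquad \sigma(x)=\sum_{i=0}^{\ell-1}\sigma_i(x).$$

The instance has a solution if and only if $\sigma(x)=A$ for some $x$. Let $\eta=1/(4(\Sigma+1))$.

*Adding the items.* The function $\sigma_i$ is constant on the integers of each block $[\lambda,\mu[$, where $\lambda$ and $\mu$ are consecutive multiples of $2^{is}$. On this block, let $u_i$ interpolate linearly the points

$$(\lambda,\lambda),\quad \big(\lambda+\tfrac14,\ \lambda+\tfrac14+\eta\sigma_i(\lambda)\big),\quad \big(\mu-\tfrac14,\ \mu-\tfrac14+\eta\sigma_i(\lambda)\big),\quad (\mu,\mu).$$

Since $\eta\sigma_i<\frac14$, the curve $u_i$ is regular, with $d=c=2^{(i+1)s}$ and $3\cdot2^s$ segments. For every integer $x\ge0$, we have $u_i(t)=t+\eta\sigma_i(x)$ on $[x+\frac14,x+\frac34]$.

Let $u=u_{\ell-1}\circ\cdots\circ u_0$ and $I_x=[x+\frac14,x+\frac14+\eta]$. The successive images of a point of $I_x$ stay in $[x+\frac14,x+\frac12]$. Hence

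$$u(t)=t+\eta\sigma(x)\qquad(t\in I_x). \tag{6}$$

*Comparing with the target.* Let $\hat v$ and $\hat w$ be the increasing two-segment bijections of $[0,1]$ with corners at $(\frac12,\frac14)$ and $(\frac12,\frac34)$, respectively. They do not commute, since $\hat v(\hat w(\frac12))=\frac58$ and $\hat w(\hat v(\frac12))=\frac38$.

Let $v$ act as a scaled copy of $\hat v$ on every $I_x$, and as the identity elsewhere. Let $w$ act as a scaled copy of $\hat w$ on every $I_x+\eta A$, and as the identity elsewhere. Both are regular, with $d=c=1$ and four segments. Define

$$\bar v=u\circ v\circ u^{-1},\qquad h=\bar v\circ w\circ\bar v^{-1}\circ w^{-1}.$$

The inverse of a regular operand is regular, with the same number of segments. So $h$ is a chain of $4\ell+4$ regular operands. Each has at most $6\cdot2^s$ elements, and $B=O(\ell s+\log(\Sigma+1))$.

By (6), $\bar v$ acts as a scaled copy of $\hat v$ on every $I_x+\eta\sigma(x)$, and as the identity elsewhere. Both $\bar v$ and $w$ map each $[x,x+1]$ onto itself. If $\sigma(x)\ne A$, the intervals $I_x+\eta\sigma(x)$ and $I_x+\eta A$ have disjoint interiors, so the two maps commute on $[x,x+1]$. If $\sigma(x)=A$, the intervals coincide, and the maps do not commute there. Therefore

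$$h\text{ is the identity on }[x,x+1]\iff\sigma(x)\ne A.$$

If the instance has no solution, $h$ is the identity and $1$ is a valid length. Suppose now that it has one. Since $\sigma$ is periodic, $h$ differs from the identity on arbitrarily distant unit intervals. Since $A\geq 1$, $h$ equals the identity on $[x,x+1]$ whenever $2^{\ell s}$ divides $x$. If the length $1$ were valid, its height would be $1$, because $h$ fixes the integers. Then $h$ would ultimately be the identity, a contradiction.

We can now prove the three claims.

(a) Take $s=1$ and $\ell=m$.

(b) Use the same instances. The identity has $n^\star=2$. Run the supposed algorithm for the time that its bound allows when $n^\star=2$. The instance has no solution if and only if the algorithm halts within this time with a representation of the identity.

(c) Take $\ell=\lfloor k/4\rfloor-1$, which is at least $k/11$, and $s=\lceil m/\ell\rceil$. Pad the chain with identities to length $k$. Then $n\le12\cdot2^{11m/k}$, and $B=O(m)$ for fixed $k$ and items of $O(m)$ bits. Building the chain and running an algorithm with time $n^{\gamma k}\operatorname{poly}(B)$ would solve Subset Sum in time

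$$\big(2^{11m/k}+2^{11\gamma m}\big)\operatorname{poly}(m).$$

Let $k_0\ge11/\gamma_0$ be an integer, and put $\gamma=1/(2k_0)$. For $k\ge k_0$, the above time contradicts ETH.

For $k<k_0$, we have $\gamma k<\frac12$, and the claim holds unconditionally. Let $n$ be a large power of two, and let all operands be the identity, with $f_1$ represented on $[0,n/2[$ by $n/2$ unit segments. Then $B=O(\log n)$, so the algorithm reads $o(n)$ elements. It thus misses some interior point of $f_1$ together with its two adjacent segments. Raising this point by $\frac12$, and adjusting the two segments, keeps $f_1$ regular but makes the length $1$ invalid. ∎

### 6.2 Expressions with a convolution

In Simultaneous Incongruences, we are given integers $1\le a_j\le b_j$ for $0\le j<m$. We ask whether some integer $x$ satisfies $x\not\equiv a_j\pmod{b_j}$ for all $j$. This problem is NP-complete ([21]; [17, Problem AN2]).

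**Proposition 16.** *Given four finite, non-negative, not necessarily monotone curves, it is coNP-hard to decide whether $1$ is a valid length of $h=(f_3\circ f_2\circ f_1)\otimes f_4$.*

*Proof.* Take an instance with $m\ge1$, and let $D=\prod_jb_j$. Define the operands as follows.

- $f_1(t)=\lfloor t\rfloor$.
- $f_2$ has period $mD$, and $f_2(jD+s)=(s+b_j-a_j)/b_j$ for $0\le j<m$ and $0\le s<D$.
- $f_3$ is $0$ on the integers and $1$ elsewhere.
- $f_4$ is $0$ on the multiples of $D$ and $1$ elsewhere.

All four have representations of polynomial size. The curve $e=f_3\circ f_2\circ f_1$ takes values in $\{0,1\}$. Since every $b_j$ divides $D$, we have $e(t)=0$ if and only if $\lfloor t\rfloor\equiv a_j\pmod{b_j}$ for $j=\lfloor t/D\rfloor\bmod m$.

The function $h$ also takes values in $\{0,1\}$. It vanishes at $t$ if and only if $e(t-iD)=0$ for some integer $0\le i\le t/D$. For $t\ge mD$, these shifts reach every index $j$, so

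$$h(t)=0\iff\lfloor t\rfloor\equiv a_j\pmod{b_j}\ \text{ for some }j.$$

If the instance has no solution, $h$ is ultimately zero, and $1$ is valid. Otherwise, $h$ takes each of the values $0$ and $1$ at arbitrarily large integers. As $h$ is bounded, any valid height is $0$, so $1$ is not valid. ∎

## 7 Proof of Concept

We first trace Algorithm 1 on Example 8. Step 1 gives $L=H$ and $\rho=2$, and step 2 gives $T^\star=0$. The result is right-continuous and has two jumps per unit interval, so step 3 gives $N=2H$.

The first candidate, $L/N=\frac12$, fails. For instance, at $t_0=\frac43$ we have $\tilde h(t_0)=\frac13$ and $\tilde h(t_0+\frac12)=-\frac23$. These two values alternate, so $X=H$, and $N$ becomes $\gcd(2H,H)=H$. The next candidate, $1$, is valid. The algorithm returns four elements in time polynomial in $\log H$. Composing as in [5] and then minimizing as in [7] builds at least $4H$ elements.

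Cell descriptions are useful even when $n^\star$ is exponential, because performance bounds can be read from them directly.

**Corollary 17.** *Let $\alpha$ and $\beta$ be the results of two fixed expressions with admissible operands. Assume that both are finite, that $\alpha$ is non-negative and that $\beta$ is non-decreasing. Then $\operatorname{hDev}(\alpha,\beta)$ and $\operatorname{vDev}(\alpha,\beta)$ can be computed exactly in time polynomial in the binary size of the operands.*

*Proof.* Since $\beta$ is non-decreasing,

$$\operatorname{hDev}(\alpha,\beta)=\max\Big\{0,\ \sup_{t\ge0}\big((\beta^{-1}_\downarrow\circ\alpha)(t)-t\big)\Big\}.$$

Proposition 11 gives descriptions of $\beta^{-1}_\downarrow\circ\alpha$ and of $\alpha-\beta$. We maximize over each cell by Lemma 6(b). For a cell with an infinite value, we only test whether it has a solution. ∎

For example, the per-flow service curve of an Interleaved Weighted Round-Robin scheduler has the form $\gamma_i\circ\beta$ [6]. In [5, Section 6], its computation is accelerated by exploiting an ultimately affine $\beta$. Theorem 14 and Corollary 17 apply to every finite, non-negative, non-decreasing UPP curve $\beta$. They give the least period of $\gamma_i\circ\beta$ and its delay bound for a finite arrival curve $\alpha$, in time polynomial in the sizes of the representations of $\gamma_i$, $\beta$ and $\alpha$.

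## 8 Conclusions

The least period and the exact transient of a composition of UPP functions, with a finite and non-negative inner function, can be found in polynomial time without first computing the composition. This extends to fixed expressions with pseudo-inverses and pointwise operations on admissible operands. For chains of unbounded length the problem is coNP-hard, and under ETH the exponent of the number of elements must grow linearly with the length of the chain.

These are complexity results, and we have not implemented the algorithm. The degree of $\operatorname{poly}(B)$ grows with the expression, and the linear scan of [5] is likely to be faster when the unrolled operands are short. We leave open whether the factor $W^2$ can be reduced to $W$, and whether the least period of a single convolution of two explicitly represented curves can be found in polynomial time.

## Appendix A Solving Small Systems

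*Proof of Lemma 6.* List the lower bounds on $t$ as $l_1(z),l_2(z),\dots$, with the strict ones first. There is at least one. We split the vectors $z$ according to the first index $i$ at which the largest lower bound is attained. This is the linear condition

$$l_i(z)>l_j(z)\ \ (j<i),\qquad l_i(z)\ge l_j(z)\ \ (j>i). \tag{7}$$

We split in the same way according to the smallest upper bound, if there is any.

In each of the constantly many cases, consider the vectors $z$ that satisfy the inequalities not involving $t$. The solutions $t$ for such a $z$ form an interval with affine endpoints $l(z)$ and $u(z)$, where $u$ may be $+\infty$. The interval is non-empty if and only if $l(z)\le u(z)$, when both bounds are weak, or $l(z)<u(z)$, otherwise.

After clearing denominators, a strict inequality $a\cdot z<b$ becomes $a\cdot z\le b-1$. Thus the vectors $z$ that extend to a solution are partitioned into the integer points of constantly many rational polyhedra. These have constant dimension and size $\operatorname{poly}(B)$.

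(a) Find $z$ by Theorem 5(a). Take $t=(l(z)+u(z))/2$, or $t=l(z)+1$ if $u=+\infty$.

(b) For a given $z$, the supremum of $\psi$ is $\psi(l(z),z)$ if the coefficient of $t$ is non-positive. Otherwise it is $\psi(u(z),z)$, or $+\infty$ if $u=+\infty$. Maximize this quantity over each polyhedron by Theorem 5(a). If the supremum $s$ is finite, apply (a) to $P\wedge(\psi=s)$ to test whether it is attained. For the infimum, use $-\psi$.

(c) If the solutions are finitely many, every non-empty interval is a single point, so it suffices to count the vectors $z$. Discard the polyhedra with no integer point. Each remaining one is bounded, since an integer point and a rational recession direction would give infinitely many integer points. Theorem 5(b) applies. ∎

## Appendix B Cell Descriptions of Pseudo-Inverses

This appendix completes the proof of Proposition 11. Let $f$ be a non-decreasing curve with a small description of $M$ cells and a valid pair $(L,C)$. We treat $f^{-1}_\downarrow$ first. For $y\ge0$, put $U_y=\{t\ge0\mid f(t)\ge y\}$.

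*Infinite values.* Compute $s=\sup f$ by applying Lemma 6 to each cell. If $s=+\infty$, no $U_y$ is empty. If $s<+\infty$, then $f$ is ultimately constant, being non-decreasing, UPP and bounded above. So $s$ is attained, and $U_y$ is empty exactly when $y>s$. One cell with value $+\infty$ covers these $y$.

*Finite values.* Suppose that $U_y$ is not empty. Then $\tau=\inf U_y$ is rational, since $f$ is piecewise affine. By monotonicity, $\tau$ is the only $t\ge0$ such that

- $f(t+\varepsilon)\ge y$ for all small $\varepsilon>0$, and
- either $t=0$, or $f(t-\varepsilon)<y$ for all small $\varepsilon>0$.

For all cells $(P,\varphi)$ and $(Q,\psi)$ of $f$, consider the conjunctions

$$y\ge0\ \wedge\ \big[P(t,z)\wedge\varphi(t,z)\ge y\big]^+\ \wedge\ t=0,$$

$$y\ge0\ \wedge\ \big[P(t,z)\wedge\varphi(t,z)\ge y\big]^+\ \wedge\ \big[Q(t,z')\wedge\psi(t,z')<y\big]^-.$$

The superscripts act on the bounds on $t$, as in Section 4.2. The second form implies $t>0$.

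If $U_y$ is empty, none of these conjunctions has a solution. Otherwise, by Lemma 10, exactly one of them has a solution, this solution is unique, and it has $t=\tau$. In particular, once $y$ and the integer variables are fixed, the solutions $t$ form an interval with at most one point. If this point exists, it equals the largest lower bound on $t$.

We split each conjunction as in (7), where the bounds $l_i$ are now affine in $y$ and the integer variables, and substitute $t=l_i$. This gives a system in the rational variable $y$, to which we assign the value $l_i$. Together with the cell for the infinite values, we obtain a small description of $f^{-1}_\downarrow$ with $O(M^2)$ cells. By Lemma 10, $f^{-1}_\downarrow$ is piecewise affine.

*A valid pair.* There are three cases, which Lemma 6 distinguishes.

- If $s<+\infty$, then $f^{-1}_\downarrow$ is ultimately $+\infty$, and $(1,0)$ is valid.
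- If $f$ takes the value $+\infty$, its finite values are bounded above. So $f^{-1}_\downarrow$ is ultimately constant, and $(1,0)$ is valid.
- Otherwise, $f$ is ultimately finite and unbounded, so $C>0$. Let $T$ be a valid start. For $y>\max\{0,f(T+L)\}$, both $U_y$ and $U_{y+C}$ lie in $]T+L,+\infty[$, and hence $U_{y+C}=U_y+L$. Thus $(C,L)$ is valid, as in [5, Section 4.1].

For $f^{-1}_\uparrow$, replace $\ge y$ by $>y$, $<y$ by $\le y$, and $y>s$ by $y\ge s$. The argument is otherwise unchanged. ∎
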